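# A SQUARE-ROOT LAW FOR THE STABILITY OF RECURRENT SOURCE SEPARATION WITH INTERNEURONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can separate a mixture only if its feedback loop is stable. We ask how large the stability margin can be in a linear network with $m$ output neurons, each receiving one sensor signal, and $h$ interneurons. For $32\le h\le m$, every nonsingular mixture can be separated exactly with relative margin $\exp(-C\sqrt{m/h})$. For a randomly rotated mixture and any $0\le h\le m$, with high probability no exactly separating network has a margin better than $\exp(-c\sqrt{m/(h+1)})$. Both bounds hold up to factors polynomial in $m$ and in the condition number of the mixture. Hence, for polynomially conditioned mixtures, an inverse polynomial margin requires order $m/\log^2m$ interneurons in the typical case, and this number suffices in every case. For Gaussian mixtures, without interneurons and with equal time constants, we also prove that crosstalk $\varepsilon\ge m^{-1/5}$ limits the margin to $C\exp(-c/\sqrt\varepsilon)$.

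**Key words:** Blind source separation, Recurrent networks, Interneurons, Stability radius, Diagonal stabilization, Pole placement.

# 1 Introduction

The first adaptive solution of the blind separation problem was a layer of mutually connected neurons (Jutten and Hérault, 1991). Its learning rule was analyzed for two sources by Sorouchyari (1991). Equivariant rules followed, for feed-forward networks (Cardoso and Laheld, 1996) and for recurrent ones (Amari, Cichocki and Yang, 1995). Amari, Chen and Cichocki (1997) found necessary and sufficient conditions for the local stability of equivariant learning with any number of sources, and showed how to modify the rule when the conditions fail. Forré (2026) gives a recent account of equivariant learning.

Amari, Chen and Cichocki treat the two architectures together, because feedback weights $V$ realize the separating matrix $W=(I+V)^{-1}$. This identity describes an equilibrium of the neural activity. The activity approaches it only when the eigenvalues of $I+V$ lie in the right half-plane, and the conditions for stable learning do not ensure this. Realizability of the feedback was already a concern of Macchi and Moreau (1997), who studied a direct network instead. Other models add interneurons (see Pehlevan, Mohan and Chklovskii, 2017). It is therefore natural to ask how stable a separating loop can be made, and how many interneurons this takes.

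The qualitative answer is classical. The order and scales of the outputs are free, and every nonsingular matrix can be stabilized by permuting and rescaling its columns (Fisher and Fuller, 1958; Ballantine, 1970). That construction gives each neuron its own time scale and provides no useful margin. Interneurons act as a feedback of low rank. For a fixed network with $h$ controls, the control energy can be exponential in $m/h$ (Pasqualetti, Zampieri and Bullo, 2014). To our knowledge, the best margin obtainable from both freedoms together has not been determined.

The present paper shows that the exponent has order $\sqrt{m/h}$ for $32\le h\le cm/\log^2m$ and polynomially conditioned mixtures. Theorem 1 is the obstruction. It holds for randomly rotated mixtures and covers all weights and time constants, however finely tuned, so it applies to every learning rule. Theorem 3 is the matching construction and holds for every mixing matrix. Theorem 2 shows, for Gaussian mixtures and the network without interneurons, that an obstruction remains under approximate separation. The square root comes from balancing the number of time scales against the number of modes on each scale, much as in Newman's (1964) rational approximation of $|x|$.

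We write $\|\cdot\|$ for the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\kappa(A)=\|A\|\|A^{-1}\|$. A *monomial* matrix is a permutation matrix times a nonsingular real diagonal matrix. A *Haar* matrix is uniformly distributed on the orthogonal group. The letters $c,C$ denote positive absolute constants which may change from line to line.

# 2 Problem Formulation

The sensors observe $x=As$, where $s$ is a vector of $m$ sources and $A$ is real and nonsingular. The network has $m$ output neurons with activities $y$, and $h$ interneurons with activities $v$. Its dynamics are

$$
T\dot u=-u-Vu+\begin{pmatrix}x\\0\end{pmatrix},\qquad u=\begin{pmatrix}y\\v\end{pmatrix}. \tag{2.1}
$$

Here $V$ is any real matrix of order $m+h$, and $T=T_1\oplus T_2$ is a positive diagonal matrix of time constants. For $h=0$ the equilibrium is the usual equation $y=x-Vy$.

Put $M=T^{-1}(I+V)$. At equilibrium $y=Wx$ with $W=[M^{-1}]_{11}T_1^{-1}$, where the subscript denotes the leading $m\times m$ block. The network is *separating* when $WA$ is a monomial matrix $\Pi$, that is, when

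$$
[M^{-1}]_{11}=\Pi A^{-1}T_1. \tag{2.2}
$$

We call a real or complex matrix *stable* when all its eigenvalues have positive real parts. For stable $M$ let

$$
R(M)=\sup_{\operatorname{Re}z\ge0}\|(z+M)^{-1}\|,\qquad K(M)=\|M\|\,R(M)\ge1, \tag{2.3}
$$

and let $K(M)=\infty$ otherwise. We call $K$ the *stiffness*. The smallest complex perturbation which destroys stability has norm $1/R(M)$ (Hinrichsen and Pritchard, 1986). Thus $1/K$ is the relative stability margin.

The stiffness also measures settling time. The solution of $MX+XM^*=I$ is

$$
X=\frac1{2\pi}\int_{\mathbb R}(i\omega+M)^{-1}\big((i\omega+M)^{-1}\big)^*\,d\omega .
$$

Testing the equation on an eigenvector of $X$, and splitting the integral at $|\omega|=2\|M\|$, gives

$$
\frac{1}{2\|M\|}I\le X\le\frac{K^2}{\|M\|}I. \tag{2.4}
$$

With $X$ as a Lyapunov matrix we obtain $\|e^{-tM}\|\le\sqrt2K\exp(-t\|M\|/2K^2)$. Since the resolvent is the Laplace transform of $e^{-tM}$,

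$$
K\le\|M\|\int_0^\infty\|e^{-tM}\|\,dt\le3K^3. \tag{2.5}
$$

Our object is $K_h(A)$, the infimum of $K(M)$ over all separating networks with $h$ interneurons.

# 3 Probability that a loop is stable

The eigenvalues of a randomly rotated matrix repel each other, so they seldom gather in a half-plane. This idea is familiar from large deviations for the circular law (Ben Arous and Zeitouni, 1998). We need an estimate which is uniform when the moduli occupy many scales.

**Lemma 1.** Let $n\ge4$, let $N$ be a real $n\times n$ matrix with $\kappa(N)\le e^L$, and let $O$ be Haar. Then

$$
\mathbb P(ON\text{ is stable})\le\exp\Big(-\frac{n^2}{24(L+1)}+2nL+3n\log n\Big). \tag{3.1}
$$

**Proof.** It suffices to bound the probability of the open event "$M$ is stable and $\kappa(M)<e^L$" when $M$ has a density $p$ invariant under left orthogonal multiplication. Indeed, we may take $M=O(N+\eta G)$ with $G$ Gaussian and $L$ slightly enlarged, and pass to the limit.

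Divide the indices into blocks of size $n_a=2$, with a last block of size one if $n$ is odd. For a block upper triangular matrix $S$ with diagonal blocks $S_a$, let $J(S)$ be the product of $|\lambda_i-\lambda_j|$ over pairs of eigenvalues in different blocks. This is the Jacobian of the real Schur decomposition $M=QSQ^T$ (Edelman, 1997). To see this, note that the strictly lower block part of the differential is block triangular, with diagonal maps $\Omega\mapsto\Omega S_a-S_b\Omega$.

By the area formula, for a normalizing constant $c_n$, the measure

$$
c_nJ(S)\,p(QSQ^T)\,dS\,dQ
$$

counts each $M$ once for every invariant flag of this block type. Almost every $M$ has simple spectrum, and hence at most $n!$ such flags.

Let $\mathcal S$ be the set of stable $S$ with $\kappa(S)<e^L$ in which any two real eigenvalues sharing a block are consecutive among the real eigenvalues. Almost every $M$ in our event has a Schur form in $\mathcal S$.

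Let $\bar J(S)$ be the mean of $J(US)$, where $U$ is block diagonal with independent uniform rotations in the blocks of size two. The map $S\mapsto US$ preserves both $dS$ and $p(QSQ^T)$. So replacing $J$ by $\bar J$ does not change the total mass, which is at most $n!$. The probability of the event is therefore at most

$$
n!\,\sup_{\mathcal S}J/\bar J. \tag{3.2}
$$

*Lower bound for $\bar J$.* Put $r_a=(\det S_a)^{1/n_a}$ and $J_0=\prod_{a<b}\max(r_a,r_b)^{n_an_b}$. A rotated block has determinant $r_a^2$ and trace $\tau_a\cos\phi$. Here $\phi$ is uniform on $(0,\pi)$, and

$$
\tau_a=\sigma_1(S_a)+\sigma_2(S_a)\in[2r_a,\,2e^Lr_a].
$$

Keep only the rotations which give eigenvalues $r_ae^{\pm i\vartheta}$. For these, $\tau_a\cos\phi=2r_a\cos\vartheta$, so $d\phi/d\vartheta\ge e^{-L}\sin\vartheta$. When $\vartheta$ is uniform on $(0,\pi)$,

$$
\mathbb E\log\sin\vartheta=-\log2,\qquad
\mathbb E\log|(z-re^{i\vartheta})(z-re^{-i\vartheta})|=2\log\max(|z|,r).
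$$

Jensen's inequality now gives

$$
\bar J\ge(2e^L)^{-n/2}J_0. \tag{3.3}
$$

*Upper bound for $J$.* After a common rescaling, write $\lambda_j=e^{x_j+i\theta_j}$ with $0\le x_j\le L$ and $|\theta_j|<\pi/2$. Put $w_{jl}=e^{-|x_j-x_l|+i(\theta_j-\theta_l)}$. Since real eigenvalues are paired consecutively, $\sum_j|x_j-\log r_{a(j)}|\le L$, where $a(j)$ is the block of $\lambda_j$. Therefore

$$
\log(J/J_0)\le nL+{\sum_{j<l}}'\log|1-w_{jl}|,
$$

where the prime omits pairs in the same block.

Let $\rho=e^{-1/n}$. For $|w|\le1$ we have $\rho|1-w|^2\le|1-\rho w|^2$ and $|1-\rho w|\ge1/(2n)$. Restoring the omitted pairs and the diagonal, and expanding the logarithm, we find

$$
\log(J/J_0)\le nL+\frac n4+n\log(2n)-\frac12\sum_{\nu\ge1}\frac{\rho^\nu}{\nu}I_\nu,
\qquad I_\nu=\sum_{j,l}w_{jl}^\nu . \tag{3.4}
$$

With $g_\nu(t)=\sum_{x_j\le t}e^{-\nu(t-x_j)+i\nu\theta_j}$, direct integration gives

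$$
I_\nu=2\nu\int_0^L|g_\nu|^2+|g_\nu(L)|^2\ge0,\qquad
\sum_je^{i\nu\theta_j}=\nu\int_0^Lg_\nu+g_\nu(L).
$$

By Cauchy–Schwarz, $|\sum_je^{i\nu\theta_j}|^2\le(L+1)I_\nu$ for $\nu=1,2$. Stability gives $2\cos\theta_j-\cos2\theta_j\ge1$. Hence

$$
n^2\le(L+1)\big(2\sqrt{I_1}+\sqrt{I_2}\big)^2\le6(L+1)\big(I_1+I_2/2\big).
$$

As $\rho^2\ge1/2$, the last term of (3.4) is at most $-n^2/(24(L+1))$. Combining (3.2)–(3.4) proves (3.1). ∎

# 4 Stability of separating networks

We consider mixtures $A=A_0O$, where $A_0$ is any fixed nonsingular matrix and $O$ is Haar. The case $A_0=I$ describes prewhitened observations. Gaussian matrices are also of this form after conditioning on $A_0=(AA^T)^{1/2}$.

A separating network has about $m(h+1)$ free parameters, and if its stiffness is $e^\ell$, only $O(\ell)$ digits of each matter. We compare the number of choices with the probability in Lemma 1.

**Theorem 1.** Let $A=A_0O$ as above. With probability at least $1-C/m$,

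$$
K_h(A)\ge\frac{1}{m^4\kappa(A)}\exp\Big(c\sqrt{\frac m{h+1}}\Big)\qquad\text{for all }0\le h\le m. \tag{4.1}
$$

**Proof.** Assume $m\ge4$ and $\|A_0^{-1}\|=1$, and write $\kappa=\kappa(A)$. Each entry of $A^{-1}=O^TA_0^{-1}$ is the inner product of a uniform unit vector with a fixed vector of length at least $1/\kappa$. So all entries have modulus at least $1/(m^4\kappa)$, except with probability $Cm^{-3/2}$. We work on this event.

Fix $h$, and put $n=m+h$, $\ell=c_0\sqrt{m/(h+1)}$ and $\Lambda=e^\ell$. The constant $c_0$ is chosen last, and no other constant depends on it. We may assume $\Lambda\ge m^4\kappa$, since otherwise (4.1) follows from $K\ge1$.

Suppose a separating network has $K(M)\le\Lambda$. Rescale time so that $\|M\|=1$, and put $Z=M^{-1}$, so that $\|Z\|\le\Lambda$. If $\|Z'-Z\|\le1/(4\Lambda)$, then $\|Z'^{-1}\|\le4/3$ and $\|Z'^{-1}-M\|\le1/(3\Lambda)$. Thus $Z'^{-1}$ is stable, and so is $Z'$.

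*Reduction to a finite list.* By (2.2), $Z_{11}=\Pi O^TA_0^{-1}\Gamma$ with $\Pi$ monomial and $\Gamma$ diagonal. We may take $\|\Gamma\|=1$. The bound on the entries of $A^{-1}$ then gives $\|\Pi\|\le\Lambda^2$.

Round the nonzero entries of $\Pi$ and $\Gamma$ to nonzero multiples of $\Lambda^{-4}$. This changes $Z$ by at most $2\Lambda^{-2}$. The new matrix $Z'$ has $\|(Z'_{11})^{-1}\|\le\Lambda^9$, and it factors as

$$
Z'=N_1(O^T\oplus I_h)N_2,\qquad
N_1=\begin{pmatrix}\Pi&0\\Y\Pi&H\end{pmatrix},\quad
N_2=\begin{pmatrix}A_0^{-1}\Gamma&A_0^{-1}\Gamma X\\0&I\end{pmatrix}. \tag{4.2}
$$

Here $X=(Z'_{11})^{-1}Z_{12}$, $Y=Z_{21}(Z'_{11})^{-1}$ and $H=Z_{22}-Z_{21}X$ have norms at most $\Lambda^C$. The matrix $H^{-1}$ is a block of $Z'^{-1}$, so its norm is at most $4/3$.

Now round $X,Y,H$ to a sufficiently fine grid of mesh $\Lambda^{-C}$. The product (4.2) stays within $1/(8\Lambda)$ of $Z$. The pair $(N_1,N_2)$ belongs to a list which does not depend on $O$, has at most $\Lambda^{Cm(h+1)}$ members, and satisfies $\|N_i^{\pm1}\|\le\Lambda^{C_1}$.

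Put $\eta=\Lambda^{-2C_1-2}$. For some pair in the list, the following event occurs:

$$
\mathcal E:\quad N_1Q(O^T\oplus I_h)N_2\ \text{ is stable for every orthogonal }Q\text{ with }\|Q-I\|\le\eta.
$$

*Probability of $\mathcal E$.* For $m<j\le n$, let $Q_j$ be the plane rotation taking $e_j$ to an independent uniform unit vector $v_j\in\mathbb R^j$. Put $Q=Q_n\cdots Q_{m+1}$, with $Q=I$ if $h=0$. By induction on $j$, the matrix $Q(O^T\oplus I_h)$ is Haar of order $n$.

We have $\|Q_j-I\|=\|v_j-e_j\|$, and a spherical cap of radius $t\le1$ has measure at least $(t/3)^n$. Hence $\mathbb P(\|Q-I\|\le\eta)\ge\Lambda^{-Cmh}$. Since $Q$ is independent of $O$, Lemma 1 with $N=N_2N_1$ gives

$$
\Lambda^{-Cmh}\,\mathbb P(\mathcal E)\le\exp(-cm^2/\ell+Cm\ell).
$$

Summing over the list gives at most

$$
\exp\big(Cm(h+1)\ell-cm^2/\ell\big)=\exp\big((Cc_0^2-c)\,m^2/\ell\big).
$$

For small $c_0$ this is at most $\exp(-cm^{3/2})$. A sum over $h$ completes the proof. ∎

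# 5 Approximate separation

A learning algorithm leaves some error, so it is important that the obstruction survive a small one. We say that the *crosstalk* is at most $\varepsilon$ if $WA=\Pi(I+E)$ with $\Pi$ monomial and $\|E\|\le\varepsilon$. There are now $m^2$ free parameters, and the counting above fails. We compare instead the determinants of $t+M$ and $it+M$.

**Theorem 2.** Let $A$ have independent $N(0,1/m)$ entries, and let $m^{-1/5}\le\varepsilon\le1/2$. With probability at least $1-Ce^{-cm}$, every network with $h=0$, $T=I$ and crosstalk at most $\varepsilon$ has

$$
K(M)\ge c\exp(c/\sqrt\varepsilon). \tag{5.1}
$$

**Proof.** Put $\ell=c_0/\sqrt\varepsilon$ with $c_0$ small. We may assume that $\varepsilon$ is below any fixed constant, and in particular that $\ell\ge1$. Let $f(Y)=\frac12\log\det(Y^*Y+\varepsilon^2I)$, and let $N_Y(\rho)$ count the singular values of $Y$ not exceeding $\rho$.

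We first show that, with the stated probability, for all monomial $X$ with $\|X\|\le8e^\ell$ and all $\rho\ge\varepsilon$,

$$
N_{X+A}(\rho)+N_{iX+A}(\rho)\le C\rho m,\qquad |f(X+A)-f(iX+A)|\le C\varepsilon m. \tag{5.2}
$$

*Expectations.* Let $Y$ be $A$ plus a fixed complex matrix, and delete $r=\lceil\rho m\rceil$ columns, where we may assume $\rho<1/2$. A complex orthogonal projection of rank $r$ has a real part with trace $r$, norm at most one and rank at most $2r$. So this real part has at least $r/2$ eigenvalues which are at least $1/4$.

It follows that the squared distance from a remaining column to the span of the others dominates a noncentral $\chi^2$ variable, with at least $r/2$ degrees of freedom, divided by $4m$. Its inverse has mean at most $Cm/r$. The sum of these inverse squared distances equals the sum of the inverse squared singular values (Tao and Vu, 2010). By interlacing,

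$$
\mathbb EN_Y(\rho)\le r+C\rho^2m^2/r\le C\rho m.
$$

Next, $f(iX+A)=f(X-iA)$. Let $Y_t=X+\sqrt t\,A-i\sqrt{1-t}\,A'$ with $A'$ an independent copy of $A$, and let $H=(Y_t^*Y_t+\varepsilon^2I)^{-1}Y_t^*$. The Wirtinger derivative is $\partial^2f/\partial Y_{jk}^2=-H_{kj}^2/2$. Gaussian integration by parts gives

$$
\Big|\frac d{dt}\mathbb Ef(Y_t)\Big|=\frac1m\Big|\mathbb E\operatorname{Re}\sum_{j,k}H_{kj}^2\Big|\le\frac1{4\varepsilon^2}\le\varepsilon m.
$$

*Uniformity in $X$.* The function $\sum_j(2-\sigma_j(Y)/\rho)_+$ lies between $N_Y(\rho)$ and $2N_Y(2\rho)$. Both it and $f$ are $1/\varepsilon$-Lipschitz in the standard Gaussian matrix $\sqrt mA$. A deviation of $\varepsilon m$ from the mean therefore has probability at most $2\exp(-m^{6/5}/2)$. The matrices $X$ have a $1/m$-net of size $\exp(Cm^{11/10})$. A union bound over this net and over dyadic $\rho$ proves (5.2). We may also assume that $\|A\|\le3$ and that all columns of $A$ have length at least $1/2$.

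*Comparison of determinants.* Suppose $K(M)\le e^\ell$, and normalize $\|M\|=1$. Then $M=(A+E')\Pi^{-1}$ with $\|E'\|\le6\varepsilon$. Comparing column lengths gives $\|\Pi^{-1}\|\le4$ and $\|\Pi\|\le4e^\ell$.

For $0<t\le2$ put $X=t\Pi$. By (5.2), adding $E'$ to $X+A$ or to $iX+A$ changes $f$ by at most

$$
\sum_j\frac{C\varepsilon}{\sigma_j+\varepsilon}\le C\varepsilon m\log(1/\varepsilon).
$$

The matrix $Y=iX+A+E'=(it+M)\Pi$ has no singular value below $e^{-\ell}/4$. So (5.2) also gives $f(Y)-\log|\det Y|\le C\varepsilon m\ell$. Since always $\log|\det|\le f$,

$$
\log\frac{|\det(t+M)|}{|\det(it+M)|}\le C\varepsilon m\big(\ell+\log(1/\varepsilon)\big). \tag{5.3}
$$

Because $M$ is real, the left side equals $\frac14\sum_\lambda\log\big(|t+\lambda|^4/|t^2+\lambda^2|^2\big)$. For $\lambda=re^{i\theta}$ with $\cos\theta>0$, and $a=t/r+r/t$,

$$
\frac{|t+\lambda|^4}{|t^2+\lambda^2|^2}=\frac{(a+2\cos\theta)^2}{a^2-4\sin^2\theta}\ge1+\frac4{a^2}.
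$$

Thus every eigenvalue contributes a positive amount, and at least a constant when $r\le t\le2r$. All the moduli $r$ lie in $[e^{-\ell},1]$. Integrating (5.3) against $dt/t$ over $[e^{-\ell},2]$ gives

$$
c\le C\varepsilon(\ell+1)\big(\ell+\log(1/\varepsilon)\big).
$$

This is false when $c_0$, and then $\varepsilon$, are small. ∎

# 6 Illustrative examples

**Example 1.** Let $m=2$, $h=0$, and let $A$ be orthogonal. A signed permutation turns $A$ into a rotation through at most $\pi/4$. Hence $K_0(A)\le\sqrt2$, and two whitened sources show no sign of the difficulty.

**Example 2.** Consider equivariant learning with $h=0$, $T=I$ and odd, strictly increasing activation functions $\varphi_i$. The normalization $\mathbb E[y_i\varphi_i(y_i)]=1$ fixes the scale of each source at each output, up to sign. There are at most $2^mm!$ separating equilibria $I+V=A\Pi^{-1}$, and the matrices $\Pi$ do not depend on $A$.

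Let $A=A_0O$, with $\kappa(A_0)$ and all $\kappa(\Pi)$ bounded by a fixed power of $m$. By Lemma 1, the probability that even one equilibrium has a stable loop is $\exp(-\Omega(m^2/\log m))$. This is so even when all of them satisfy the conditions of Amari, Chen and Cichocki (1997).

**Example 3.** Let $h=m$ and $D=A^{-1}/\|A^{-1}\|-I$. The matrix

$$
N=\begin{pmatrix}D&I\\-D^2&-D\end{pmatrix}
$$

has $N^2=0$ and $\|N\|\le5$. Hence $M=I-N$ is separating, and $(z+M)^{-1}=(z+1)^{-1}I+(z+1)^{-2}N$. This gives $K_m(A)\le36$ for every $A$.

# 7 A stable separating network for every mixture

We now show that the exponent in Theorem 1 can be attained, with no randomness in $A$.

**Theorem 3.** Let $A$ be any nonsingular real matrix of order $m$, and let $32\le h\le m$. There is a separating network with $h$ interneurons and $T=I$ such that

$$
K(M)\le\big(m\,\kappa(A)\big)^C\exp\big(C\sqrt{m/h}\big). \tag{7.1}
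$$

The construction first orders and scales the outputs so that about $k$ modes are active on each time scale. This costs $e^{Cm/k}$. The interneurons then share the work of moving the modes, at a cost $e^{Ck/h}$. The two costs balance at $k\approx\sqrt{mh}$.

## 7.1 Order and scales of the outputs

Put $\Phi_r(B)=\prod_i(r+\sigma_i(B))$, and let $B_{[j]}$ be the leading block of order $j$. An empty determinant equals one. For a square matrix of order $n$,

$$
\Phi_r(B)=\sum_dr^{n-d}\,\|{\wedge^d}B\|_*,
$$

where $\wedge^dB$ is the matrix of minors of order $d$ and $\|\cdot\|_*$ is the nuclear norm. We use two consequences. First, $\Phi_1(X)$ is at most the sum of the moduli of all minors of $X$, also for rectangular $X$. Second, since $\|{\wedge^d}(I+N)\|\le\Phi_1(N)$,

$$
\Phi_r\big((I+N_1)B(I+N_2)\big)\le\Phi_1(N_1)\,\Phi_r(B)\,\Phi_1(N_2). \tag{7.2}
$$

The next lemma makes a leading minor dominant on every scale at once. Its proof uses recursively the maximal volume principle (Goreinov and Tyrtyshnikov, 2001).

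**Lemma 2.** Let $k\ge1$. There are monomial matrices $\Pi_1,\Pi_2$, with nonzero entries in $[1,e^{Cm/k}]$, such that $B=\Pi_1A\Pi_2$ has the following property. For each $r>0$ there are $j\in\{0,\dots,m\}$ and weights $0<\omega_i\le1/2$, with $\sum_i\omega_i\le4k$, for which

$$
\Phi_r(B\Delta)\le e^{Ck}\,r^{m-j}\,|\det(B\Delta)_{[j]}| \tag{7.3}
$$

whenever $\Delta=\operatorname{diag}(\delta_i)$ is complex and $\omega_i^2\le|\delta_i|\le\omega_i^{-2}$.

**Proof.** Keep $k$ fixed and proceed by recursion on the order $n$ of the matrix. Put

$$
\omega(n)=\tfrac12\min(1,k/n)^2,\qquad\theta(n)=(2\omega(n))^6.
$$

All weights used for a matrix of order $n$ will be at least $\omega(n)$. The property is unaffected by multiplying the matrix by a positive scalar. For $n=1$ take $\Pi_1=\Pi_2=1$ and $\omega_1=1/2$. Then (7.3) holds with the factor $5$, with $j=1$ if $|A|\ge r$ and $j=0$ otherwise.

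*Choice of a minor.* Let $n\ge2$ and $j_0=\lceil n/2\rceil$, and normalize $\sigma_{j_0}(A)=1$. Every minor has modulus at most $\sigma_1\cdots\sigma_{j_0}$. Some minor of order $j_0$ has modulus at least $2^{-n}$ times this number.

Among all square submatrices, choose one which maximizes $2^{-8|n_1-j_0|}|\det|$, where $n_1$ is its order. Then $|n_1-j_0|\le n/8$, so $n/4\le n_1\le3n/4$. Permute this submatrix $A'$ into the leading position and write

$$
A=\begin{pmatrix}I&0\\Y&I\end{pmatrix}
\begin{pmatrix}A'&0\\0&A''\end{pmatrix}
\begin{pmatrix}I&X\\0&I\end{pmatrix}. \tag{7.4}
$$

A minor of order $d$ of $X$, $Y$, $A'^{-1}$ or $A''$ equals, up to sign, a minor of $A$ divided by $\det A'$. The order of that minor of $A$ is $n_1$, $n_1$, $n_1-d$ or $n_1+d$, respectively. By maximality, all these ratios have modulus at most $2^{8d}$.

*Recursion.* Apply the construction to $A'$ and $A''$. It gives monomial matrices $\Pi_i'$ and $\Pi_i''$ with entries in $[1,\rho']$ and $[1,\rho'']$. With $\omega=\omega(n)$ and $\theta=\theta(n)$, put

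$$
\Pi_i=(\rho''/\theta)\,\Pi_i'\oplus\Pi_i'',\qquad r_*=\rho''^2/\theta.
$$

The entries of $\Pi_i$ lie in $[1,\rho'\rho''/\theta]$.

Let $\omega^2\le|\delta_i|\le\omega^{-2}$, and denote the factors of $B\Delta$ in the form (7.4) by $\tilde Y,B',B'',\tilde X$. Each minor of order $d$ of the four matrices $\tilde X$, $\tilde Y$, $r_*B'^{-1}$ and $B''/r_*$ has modulus at most $(2^8\theta\omega^{-4})^d=(2^7\omega)^{2d}$. So each of the four satisfies

$$
\Phi_1\le\sum_d\binom nd^2(2^7\omega)^{2d}\le e^{256n\omega}.
$$

By (7.2),

$$
\Phi_r(B\Delta)\le e^{768n\omega}\times
\begin{cases}
r^{n-n_1}\,\Phi_r(B'),&r\ge r_*,\\
|\det B'|\;\Phi_r(B''),&r<r_*.
\end{cases}
$$

In the first case take $j$ and the weights of the first block from the recursion. In the second case take the weights of the second block from the recursion, and add $n_1$ to its index $j$. In either case give the other block the weight $\omega$. The leading minors of $B\Delta$ are those of $B'$, followed by $\det B'$ times those of $B''$. So (7.3) is inherited with the extra factor $e^{768n\omega}$, and the sum of the weights grows by at most $n\omega$.

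*Summation.* Only one branch of the recursion is used for a given $r$. Along it each order is at most $3/4$ of the previous one, so

$$
\sum n\,\omega(n)=\tfrac12\sum\min(n,k^2/n)\le4k.
$$

This proves (7.3) and the bound on the weights.

The logarithm of the largest entry of $\Pi_i$ is at most the sum of $12\log(n/k)$ over all blocks of the recursion with $n>k$. Blocks with $(4/3)^l<n/k\le(4/3)^{l+1}$ are disjoint, so there are at most $(3/4)^lm/k$ of them. Summing over $l\ge0$ gives $Cm/k$. ∎

A further bounded change of scales prevents cancellation in the characteristic polynomial.

**Lemma 3.** Normalize the matrix of Lemma 2 so that $\|B\|=1/2$. There is a diagonal $\Delta$ with entries in $[1,2]$ such that $S=B\Delta$ satisfies

$$
\mathcal I(S):=\int_{|z|\le3}\Big(\frac{\Phi_{|z|}(S)}{|\det(z-S)|}\Big)^{1/2}d^2z\le e^{Ck}. \tag{7.5}
$$

**Proof.** Take the $\delta_i$ independent and uniform on $[1,2]$. Fix $z\ne0$, and take $j$ and the weights from Lemma 2 with $r=|z|$. Put $w_i=1/\delta_i$ for $i\le j$, and $w_i=\delta_i$ for $i>j$. Expansion in principal minors shows that

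$$
f(w)=\frac{\det(z-B\Delta)}{z^{m-j}\det(-B\Delta)_{[j]}}
$$

is affine in each $w_i$, with $f(0)=1$. By (7.3) and Fubini's theorem, it suffices to prove $\mathbb E|f|^{-1/2}\le e^{Ck}$.

For a set $J$ of indices write $\omega^J=\prod_{i\in J}\omega_i$, and let $\partial_J$ be the corresponding mixed derivative. By (7.3), $|f|\le e^{Ck}$ on the torus $|w_i|=\omega_i^{-2}$. So the coefficient of $w^J$ has modulus at most $e^{Ck}(\omega^J)^2$. For $|w_i|\le2$ it follows that

$$
|w^J\partial_Jf(w)|\le e^{Ck}\,2^{|J|}(\omega^J)^2.
$$

In Taylor's formula $1=\sum_J(-w)^J\partial_Jf(w)$, the terms with $\omega^J<e^{-C_2k}$ total at most $e^{(C-C_2)k}\prod_i(1+2\omega_i)$. This is at most $1/2$ for a large constant $C_2$. If $\mathcal J$ is the family of remaining sets, then

$$
|f|^{-1/2}\le\sqrt2\sum_{J\in\mathcal J}2^{|J|/2}\,|\partial_Jf/f|^{1/2}.
$$

Each $w_i$ has bounded density, so $\mathbb E|a+bw_i|^{-1/2}\le C|b|^{-1/2}$ for complex $a,b$. Integrating the variables in $J$ one at a time gives $\mathbb E|\partial_Jf/f|^{1/2}\le C^{|J|}$. Finally,

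$$
\sum_{J\in\mathcal J}C^{|J|}\le e^{C_2k}\prod_i(1+C\omega_i)\le e^{Ck}.\qquad∎
$$

## 7.2 Stabilization by feedback of low rank

We need an elementary estimate. If $N$ is a fixed $a\times b$ matrix plus a standard complex Gaussian matrix, and $a\ge b$, then

$$
\mathbb P(\sigma_b(N)\le t)\le b\,(bt^2)^{a-b+1}. \tag{7.6}
$$

Indeed, on this event some column lies within $\sqrt b\,t$ of the span of the others, and that span has codimension at least $a-b+1$.

**Lemma 4.** Let $q\ge1$ be an integer with $32q\le m\le\Lambda$. Suppose that $S$ has order $m$, with $\|S\|\le1$, $\|S^{-1}\|\le\Lambda$ and $\mathcal I(S)\le\Lambda^q$. Then there is a stable complex matrix $S''$ with

$$
\operatorname{rank}(S''-S)\le16q,\qquad\|S''\|\le\Lambda^C,\qquad R(S'')\le\Lambda^C.
$$

**Proof.** *Step 1: few singular values are small.* Put $\delta=\Lambda^{-3}$. Suppose $|z|\le2$ and $z-S$ has $b$ singular values at most $\delta$. On the disc of radius $\delta$ about $z$, the integrand in (7.5) is at least $(2\delta\Lambda)^{-b/2}\ge\Lambda^{b/2}$. Hence $b\le2q+12$. Put $p=2q+13\le15q$.

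We claim that there are a subspace $\mathcal V\subset\mathbb C^m$ of codimension $p$ and a number $\eta\ge\Lambda^{-C}$ with

$$
\|(z-S)v\|\ge\eta\|v\|\qquad(v\in\mathcal V,\ |z|\le2). \tag{7.7}
$$

Take $\mathcal V=\ker G$, where $G$ is a standard complex Gaussian $p\times m$ matrix. Then $\|G\|\le4m$ with probability at least $15/16$. Let $\mathcal N_z$ be spanned by the right singular vectors of $z-S$ with singular values at most $\delta$. By (7.6), for small $t$, the matrix $G$ is bounded below by $t$ on $\mathcal N_z$, except with probability $m^3t^4$.

When both bounds hold, a unit vector of $\mathcal V$ has a component of length at least $t/(5m)$ orthogonal to $\mathcal N_z$. Its image under $z-S$ then has length at least $2\eta$, where $\eta=\delta t/(10m)$. Apply this on an $\eta$-net of the disc $|z|\le2$. The exceptional probabilities sum to at most $\Lambda^Ct^2$. Taking $t$ to be a sufficiently large negative power of $\Lambda$ proves (7.7).

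*Step 2: separating the eigenvalues.* We adapt the pseudospectral area argument of Banks, Kulkarni, Mukherjee and Srivastava (2021), and Banks, Garza-Vargas, Kulkarni and Srivastava (2020), to a perturbation of low rank. Let the columns of $Q$ be an orthonormal basis of $\mathcal V^\perp$. Put

$$
S'=S+\gamma G'Q^*,\qquad\gamma=1/(4m^2\Lambda),
$$

where $G'$ is a standard complex Gaussian $m\times p$ matrix. All events below are intersected with $\{\|G'\|\le4m\}$, on which $\|S'-S\|\le1/(m\Lambda)$.

Fix $|z|\le2$. Let $P_z$ have $p$ orthonormal rows annihilating $(z-S)\mathcal V$. Then $N_z=P_z(z-S')Q$ is a fixed matrix plus $\gamma$ times a standard Gaussian matrix. Suppose that $x=v+Qa$, with $v\in\mathcal V$, satisfies $\|(z-S')x\|\le t\|x\|$ for some $t\le\eta/2$. By (7.7), $\|x\|\le10\|a\|/\eta$, and so $\|N_za\|\le(10t/\eta)\|a\|$. Applying (7.6) to $N_z/\gamma$ with $l-1$ columns deleted gives

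$$
\mathbb P\big(\sigma_{m+1-l}(z-S')\le t\big)\le\Lambda^Ct^{2l},\qquad l=1,2. \tag{7.8}
$$

As $t\to0$, the area of $\{z:\sigma_m(z-S')\le t\}$, divided by $\pi t^2$, tends to the sum of the squared norms of the spectral projections of $S'$. The limit is infinite if $S'$ is not diagonalizable. By (7.8), Fatou's lemma and Markov's inequality, $S'$ has an eigenvector matrix $Z$ with $\kappa(Z)\le\Lambda^C$, except with probability $1/10$.

If in addition two eigenvalues are within $t$ of each other, then $\sigma_{m-1}(z-S')\le2\kappa(Z)t$ on a disc of area $\pi t^2$. By (7.8) with $l=2$, this has probability at most $\Lambda^Ct^2$. So, except with a further probability $1/10$, the eigenvalues $\lambda_j$ of $S'$ are at least $\Lambda^{-C}$ apart. Their moduli lie in $[1/(2\Lambda),3/2]$.

The determinant of $z-S'$ is affine in each column of $G'$. For a standard complex Gaussian $g$ we have $\mathbb E|a+bg|^{-1/2}\le C|a|^{-1/2}$. Therefore

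$$
\mathbb E|\det(z-S')|^{-1/2}\le C^p\,|\det(z-S)|^{-1/2}.
$$

Weyl's inequalities give $\prod_j(r+|\lambda_j|)\le\Phi_r(S')\le e\,\Phi_r(S)$. We can thus fix an $S'$ which has all the preceding properties and also satisfies

$$
\int_{|z|\le3}\prod_j\Big(\frac{|z|+|\lambda_j|}{|z-\lambda_j|}\Big)^{1/2}d^2z\le\Lambda^{Cq}.
$$

Restrict this integral to a disc about $\lambda_i$ of radius $\Lambda^{-C}$, so small that each factor with $j\ne i$ varies by a ratio $1+O(1/m)$. The factor with $j=i$ is at least one. We obtain

$$
\sum_{j\ne i}w_{ij}\le Cq\log\Lambda,\qquad
w_{ij}=\log\frac{|\lambda_i|+|\lambda_j|}{|\lambda_i-\lambda_j|}\ge0. \tag{7.9}
$$

*Step 3: sharing the eigenvalues.* Following Lovász (1966), divide the eigenvalues into $q$ groups so as to minimize the total weight $w_{ij}$ within groups. Moving a single eigenvalue cannot reduce this total. Hence, for each $i$,

$$
\sum_{j\ne i\text{ in the group of }i}w_{ij}\le C\log\Lambda. \tag{7.10}
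$$

*Step 4: moving one group.* In this step all indices belong to one group. Put $a(z)=\prod_j(z-\lambda_j)$ and $b(z)=\prod_j(z-|\lambda_j|)$. Then

$$
\frac{b(z)}{a(z)}=1+\sum_j\frac{\alpha_j}{z-\lambda_j},\qquad\alpha_j=\frac{b(\lambda_j)}{a'(\lambda_j)},
$$

and $|\alpha_j|\le\Lambda^C$ by (7.10). Let $\mathbf 1$ be the vector of ones. The matrix $N=\operatorname{diag}(\lambda_j)-\mathbf 1\alpha^T$ has characteristic polynomial $b$, so it is stable. By the Sherman–Morrison formula, the off-diagonal and diagonal entries of $(z-N)^{-1}$ are

$$
-\frac{a(z)}{b(z)}\frac{\alpha_j}{(z-\lambda_i)(z-\lambda_j)},\qquad
\frac{a(z)}{b(z)}\frac1{z-\lambda_i}\Big(1+\sum_{j\ne i}\frac{\alpha_j}{z-\lambda_j}\Big). \tag{7.11}
$$

Let $\operatorname{Re}z\le0$. Then $\big|z-|\lambda_j|\big|\ge(|z|^2+|\lambda_j|^2)^{1/2}\ge1/(2\Lambda)$. After cancelling the factors $z-\lambda_i$ and $z-\lambda_j$ against $a(z)$, each entry in (7.11) is bounded by

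$$
\Lambda^C\prod_j\psi(|z|/|\lambda_j|),\qquad\psi(t)=\frac{1+t}{\sqrt{1+t^2}}.
$$

The function $\psi$ increases from $1$ to $\sqrt2$ on $[0,1]$, and $\psi(1/t)=\psi(t)$.

Divide the group into eight classes, according to the quadrant of $\lambda_j$ and to whether $|\lambda_j|\ge|z|$. In a class choose the $\lambda_i$ whose modulus is nearest to $|z|$. For its other members,

$$
\psi(|z|/|\lambda_j|)\le\psi(|\lambda_i|/|\lambda_j|)\le e^{w_{ij}},
$$

because $|\lambda_i-\lambda_j|^2\le|\lambda_i|^2+|\lambda_j|^2$ within a quadrant. By (7.10) the whole product is at most $\Lambda^C$. Hence $R(N)\le\Lambda^C$.

Make this rank-one change in each group and transform back with $Z$. The resulting matrix $S''$ has the stated bounds, and $\operatorname{rank}(S''-S)\le p+q\le16q$. ∎

## 7.3 Construction of the network

**Proof of Theorem 3.** Put $q=\lfloor h/32\rfloor$, $k=\sqrt{mq}$ and $\Lambda=m\kappa(A)\exp(C_3\sqrt{m/q})$. For a large constant $C_3$, the real matrix $S$ of Lemma 3 satisfies the assumptions of Lemma 4. Let $S''=S+E$ be the resulting matrix.

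We first make the feedback real. The real and imaginary parts of the range of $E$ span a space of dimension at most $32q\le h$. So there is a real $m\times h$ matrix $U$ with orthonormal columns such that $P=UU^T$ satisfies $PE=E$. Let $S''X+XS''^*=I$. By (2.4), $\Lambda^{-C}I\le X\le\Lambda^CI$.

With $\beta=\|EX\|^2$ we have $PEX+XE^*P\le\frac12I+2\beta P$. Substitute this in the Lyapunov equation and take real parts. With $Y=\operatorname{Re}X$, which has the same bounds as $X$, we get

$$
SY+YS^T+2\beta P\ge\tfrac12I.
$$

Define $F=-\beta U^TY^{-1}$ and $M_0=S-UF$. Then $M_0Y+YM_0^T\ge\frac12I$. For $\operatorname{Re}z\ge0$ this gives $\operatorname{Re}\,v^*(z+M_0)Yv\ge\frac14\|v\|^2$. So $M_0$ is real and stable, with $R(M_0)\le4\|Y\|\le\Lambda^C$.

We now add slow interneurons which cancel the feedback at equilibrium. Put

$$
H=I-FS^{-1}U=(I+FM_0^{-1}U)^{-1},\qquad
\widehat M=\begin{pmatrix}M_0&U\\-\mu HF&\mu H\end{pmatrix},\qquad\mu>0. \tag{7.12}
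$$

The Schur complement of $\mu H$ is $M_0+UF=S$. Hence $[\widehat M^{-1}]_{11}=S^{-1}$.

For $\operatorname{Re}z\ge0$, the Schur complement of $z+M_0$ in $z+\widehat M$ is

$$
(z+\mu)I-\mu z\,HFM_0^{-1}(z+M_0)^{-1}U.
$$

Choose $\mu=\Lambda^{-C}$ so small that the second term has norm at most $|z|/2\le|z+\mu|/2$. This complement then has an inverse of norm at most $2/\mu$. By block inversion, $\widehat M$ is stable and $K(\widehat M)\le\Lambda^C$.

Finally, $S$ is a scalar multiple of $\Pi_1A\Pi_2\Delta$. Put $M=(\Pi_1\oplus I)^{-1}\widehat M(\Pi_1\oplus I)$. Then $[M^{-1}]_{11}=\Pi_1^{-1}S^{-1}\Pi_1$ is a monomial matrix times $A^{-1}$. Moreover $K(M)\le e^{Cm/k}K(\widehat M)\le\Lambda^C$. The weights $V=M-I$ satisfy (7.1). ∎

Theorems 1 and 3 together give the following law.

**Theorem 4.** Fix $a\ge0$. Let $A=A_0O$ with $O$ Haar and $\kappa(A_0)\le m^a$. With probability at least $1-C/m$,

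$$
c\sqrt{m/h}\le\log K_h(A)\le C\sqrt{m/h}\qquad\text{for all }32\le h\le c_a\,m/\log^2m, \tag{7.13}
$$

where $c_a>0$ depends only on $a$. The same bounds hold for the supremum of $\log K_h(A)$ over all $A$ with $\kappa(A)\le m^a$.

**Proof.** In this range $\log(m^4\kappa(A))\le(4+a)\sqrt{c_a}\sqrt{m/h}$. For small $c_a$, the polynomial factors in (4.1) and (7.1) are absorbed in the exponentials. ∎

For the same mixtures, (4.1) shows that a stiffness bounded by a fixed power of $m$ requires $h=\Omega(m/\log^2m)$. By (7.1), that many interneurons suffice.

# 8 Conclusions

Feed-forward and recurrent networks realize the same separating matrices, but for a typical well-conditioned mixture of many sources the recurrent network pays heavily for stability. We have determined the order of the exponent of this cost for $32\le h\le c_am/\log^2m$. In that range, randomly rotated mixtures are as hard as the worst ones, up to a constant in the exponent.

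Three questions remain open. For $h<32$, which includes the network without interneurons, we have proved only the lower bound $\exp(c\sqrt m)$. We have no construction matching the crosstalk bound of Theorem 2. Finally, the weights in Theorem 3 are computed from the mixing matrix, and we do not know whether a local learning rule can find them while keeping the loop stable.
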